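# Heterogeneous Agents Can Outperform Linear Speedup in Decentralized Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much each agent can gain from cooperation when $N$ agents on a fixed directed graph share the means of $M$ arms but draw independent rewards in $[0,1]$ from their own unknown distributions. Suppose that the best arm is unique and has mean below one. The vectors of individual $\log T$ regret coefficients achievable by consistent algorithms then form, up to closure, an explicit polyhedron. With suitable agent weights, a fully decentralized algorithm that sends $O(M)$ real numbers per round attains any point of it within a factor $1+O(\eta)$, for any small $\eta>0$. Agents outside the source components of the graph have bounded regret. On strongly connected graphs, the remainder in the bound is independent of the horizon and the topology. Apart from the optimal coefficients themselves, it involves $N$ and the gaps only through a squared logarithm. On these graphs, the optimal common speedup over the agents' own single-agent optima is at least $N$. It exceeds $N$ unless a cost matrix has rank one, and it can be arbitrarily large for two agents. With equal weights on strongly connected graphs, the algorithm is also minimax optimal for every variance matrix, up to a factor $O(\sqrt{\log(MT)})$ and an additive $O(M\log^2(MT))$.

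## 1 Introduction

In a multi-armed bandit problem, a decision maker repeatedly pulls one of several arms and tries to earn nearly as much as the best arm would pay. For one agent, the price of learning is known exactly. The optimal regret grows like $\log T$, with a coefficient identified in [3, 4] and attained for bounded rewards in [5].

A network of agents can share this price. Zhu, Mulle, Smith, and Liu [1] asked whether every agent can benefit under a *fully decentralized* algorithm, one that is given no information about the network. Their algorithm, `Dec_UCB`, allows the agents to have different reward distributions with common means. They left two matters to simulation: whether such heterogeneity changes the regret, and what happens on graphs that are only weakly connected. Both are parts of one question:

*Which individual regrets are achievable on a given directed graph with given reward distributions, and can agents who know neither achieve them without a long transient?*

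**Technical Challenges:** An agent whose rewards on an arm are nearly constant can test that arm cheaply. An optimal network must find such agents and divide the arms among them. However, when $N$ is much larger than $\log T$, an equal share of the exploration of an arm with gap $\Delta_k$ is far below $\Delta_k^{-2}$ pulls. An agent's own samples may then not even reveal that the arm is suboptimal, let alone how informative they are. As in the Neyman–Scott problem [17], each new agent brings new unknown parameters. Coordination is a second difficulty, because collecting reports on an unknown directed graph can take order $N$ rounds.

**Contributions:** Throughout, rewards are independent and lie in $[0,1]$. Results (1)–(3) assume a unique best arm with mean below one.

(1) We identify, up to closure, all achievable vectors of regret coefficients on every directed graph. Only agents in source components need to have unbounded regret (Theorem 2).

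(2) On strongly connected graphs, we attain the optimal coefficients within a factor $1+O(\eta)$, with a remainder that involves no diameter, no spectral gap, and no power of $N$ (Theorem 1). The main step is Lemma 5. Once the network has estimated a gap $\Delta_k$, each agent can learn its own optimal test from about $\Delta_k^{-1}$ samples, up to logarithmic and accuracy factors.

(3) On strongly connected graphs, $N$ is the *smallest* possible value of the optimal common speedup. Heterogeneity is also never worse, in the optimal worst-agent coefficient, than giving every agent the average distribution (Corollaries 1 and 2).

(4) On strongly connected graphs, the same algorithm is nearly minimax optimal for every variance matrix (Theorem 3).

Appendix C.2 also shows that the degree-dependent bound in [1, Theorem 2] fails on stars.

**Related Work:** For homogeneous rewards on undirected graphs, consensus algorithms appear in [6, 7]. A leader–follower algorithm with asymptotically optimal group regret appears in [8], and [2] is a later version of [1] that includes a KL-UCB variant. Diameter-free individual regret on undirected graphs is due to [9], and our discovery step adapts its idea that $q$ rounds yield about $q^2$ samples. Bounded regret for free riders is studied in [10]. Agents with different arm sets are treated in [11, 12], and [11] balances their exploration to minimize the largest regret up to logarithmic factors.

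The closest works on heterogeneous noise have a single decision maker. In [13], a learner chooses among sources whose variances do not depend on the arm. It matches the best source up to logarithmic factors and an additive term that grows polynomially with the number of sources. In [14], one sequential test asymptotically matches the best of several sources. Neither addresses individual regret or networks.

Our lower bounds use standard changes of measure [4, 15]. The pattern of estimating, planning, and then checking the plan is found in [16]. We also use arm elimination [18], confidence bounds in the style of [19], tests by betting [20], and a pipelining argument as in [21].

## 2 Problem Formulation

There are $N$ agents on a directed graph $\mathbb G$ and $M\ge2$ arms. All agents start in round 1. In each round $t$, agent $i$ pulls an arm $k$, observes $X_{i,k}(t)$, and broadcasts a message to its out-neighbors. The variables $X_{i,k}(t)$ are mutually independent. Each has a distribution $\nu_{i,k}$ on $[0,1]$ with mean $\mu_k$ and variance $\sigma_{i,k}^2$.

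For the analysis, arm 1 is optimal, $\Delta_k=\mu_1-\mu_k$, and $\Delta=\min_{k\ge2}\Delta_k$. An instance is *regular* if $\Delta>0$ and $\mu_1<1$. With $n_{i,k}(T)$ the number of pulls of arm $k$ by agent $i$, the regret is
$$R_i(T)=\sum_k\Delta_k\,\mathbf E\,n_{i,k}(T).$$
An algorithm is *consistent* if $R_i(T)=o(T^a)$ for all agents, all instances, and all $a>0$.

Agent $j$ is an *ancestor* of $i$ if $j=i$ or there is a path from $j$ to $i$. Let $d_{j,i}$ be the length of a shortest such path and $N_i$ the number of ancestors of $i$. A *source component* is a strongly connected component that no arc enters. The letter $C$ denotes absolute constants that may change from line to line.

For a distribution $\nu$ on $[0,1]$, let $K(\nu,m)$ be the infimum of $\mathrm{KL}(\nu,\nu')$ over distributions $\nu'$ on $[0,1]$ with mean at least $m$. For a regular instance and $k\ge2$, set
$$K_{i,k}=K(\nu_{i,k},\mu_1),\qquad c_{i,k}=\frac{\Delta_k}{K_{i,k}},\qquad s_i=\sum_{k\ge2}c_{i,k}.$$
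The optimal regret of agent $i$ acting alone is $(s_i+o(1))\log T$ [4, 5].

An *allocation* is a nonnegative matrix $x$ with $\sum_i x_{i,k}=1$ for each arm under consideration. For a nonnegative matrix $v$ and a set $\mathcal B$ of arms, define
$$\operatorname{span}(v,\mathcal B)=\min_x\max_i\sum_{k\in\mathcal B}x_{i,k}v_{i,k},$$
and put $\rho=\operatorname{span}(c,\{2,\dots,M\})$ and $\tau=\operatorname{span}(\sigma^2,[M])$. Given weights $w_i\ge0$, not all zero, let
$$\theta=\min\Big\{\theta':\ \sum_{k\ge2}x_{i,k}c_{i,k}\le\theta' w_i\ \text{ for all } i,\text{ for some allocation }x\Big\},\qquad r_i=\theta w_i. \tag{1}$$

We allow two choices of weights. *Fixed weights* are inputs, each known to its own agent. Equal fixed weights give $r_i=\rho$. *Proportional weights* are $w_i=s_i$, which the algorithm estimates. In both cases $r_i$ is a function of $c$, and reusing an optimal allocation shows that, for $A\ge1$,
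$$A^{-1}c\le\hat c\le Ac\ \text{ entrywise}\quad\Longrightarrow\quad r_i(\hat c)\le A^3r_i(c). \tag{2}$$

## 3 Algorithm

The algorithm, `Dec_Share`, takes $M$, an accuracy $\eta\in(0,10^{-3}]$, and the weight rule. It is given neither the horizon nor any information about $\mathbb G$. We first describe it for strongly connected graphs.

**Labels and relays:** Each agent draws a label uniformly from $[0,1]$. A *record* is a label together with $O(M)$ numbers. In a *relay*, every agent starts with its own record. In each round it broadcasts, if there is one, the record of smallest label that it holds and has not yet broadcast. Once $N$ is known, an *exchange* is a relay of $2N$ rounds, which delivers all records to all agents (Lemma 4). Agents use a common rule to break ties.

**Attempts:** The agents make attempts with parameters $h=h_0,2h_0,4h_0,\dots$, where $h_0=\lceil\log_2(M/\eta)\rceil\ge11$. Every attempt uses fresh samples and sets
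$$L=40h,\qquad \zeta=2^{-5h},\qquad \alpha=\eta/h,\qquad \ell_0=\lceil Lh/\eta^2\rceil .$$

**Lower confidence bound:** For samples $Y_1,\dots,Y_n$ of a variable $Y$ and $a>0$, let
$$\operatorname{LCB}_a(Y)=\frac1{na}\Big(\sum_{t=1}^n\log(1+aY_t)-L\Big).$$

An attempt has five steps.

**1. Discovery:** Agent $i$ starts with $\mathcal W_i=[M]$ and runs through the scales $q=M,2M,4M,\dots$ with $q\le2^h$. At scale $q$, it spends $q$ rounds taking $q/M$ samples of each arm in $\mathcal W_i$. It then relays $\mathcal W_i$ and the sample sums for $2q$ rounds. All spare rounds use arms of $\mathcal W_i$.

If it now holds fewer than $q$ records, their number is $N$, and it goes to Step 2. Otherwise it computes pooled means for the arms that occur in at least half of its records. The new $\mathcal W_i$ consists of those whose pooled mean is within $2\sqrt{ML}/q$ of the largest, or is $[M]$ if there are no such arms. If the scales run out, the attempt ends.

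During the exchanges in Steps 2–4, agent $i$ pulls arms of $\mathcal W_i$.

**2. Search:** Start with $\mathcal A=[M]$. For $\epsilon=2^{-1},\dots,2^{-h}$, while $|\mathcal A|>1$, run the following phase with $\delta=\eta\epsilon$.

- Each agent takes $\lceil L/\delta\rceil$ pairs of samples $(X,X')$ of each $k\in\mathcal A$. The agents exchange the values $v_{i,k}=\delta-\operatorname{LCB}_1(-(X-X')^2/2)$, which lie in $[\delta,1]$.
- Choose $k^\circ\in\mathcal A$ to minimize $\operatorname{span}(v,\mathcal A\setminus\{k^\circ\})$, and let $x$ attain this span. Extend $x$ by taking $x_{i,k^\circ}$ proportional to $1/v_{i,k^\circ}$.
- Agent $i$ takes $\lceil4Lx_{i,k}v_{i,k}/\delta^2\rceil$ samples of each $k\in\mathcal A$. The arms other than $k^\circ$ come first, and an agent that finishes early pulls arms of $\mathcal A$. Then all agents sample $k^\circ$, for which their counts are equal.
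- After an exchange of sums, let $\hat\mu_k$ be the weighted mean of these samples, each sample of agent $i$ having weight $1/v_{i,k}$. Remove every $k$ with $\hat\mu_k<\max_{l\in\mathcal A}\hat\mu_l-\epsilon$, storing $\hat\mu_k$ and $\delta_k=\delta$.

If more than one arm survives, the attempt ends. Otherwise call the survivor $\hat a$.

**3. Threshold:** Every agent pulls $\hat a$ for $L/\zeta^2$ rounds. After an exchange, let $\hat\mu$ be the pooled mean, and set
$$m=\hat\mu-4\zeta,\qquad \hat\Delta_k=m-\hat\mu_k-\delta_k\quad(k\ne\hat a).$$
The attempt ends if $1-m<2^{-h}$ or some $\hat\Delta_k<2^{-h-1}$.

**4. Calibration:** Let $\mathcal U$ consist of the numbers $(1-\eta)^p/(1-m)$, $p=1,2,\dots$, that are at least $2^{-h-4}$. Define
$$\phi_u(X)=\frac{1-(1+u(m-X))^{-\alpha}}{\alpha}.$$
For each $k\ne\hat a$, agent $i$ takes $\lceil Lh/(\eta^2\hat\Delta_k)\rceil$ samples and gives each $u\in\mathcal U$ the score
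$$\begin{cases}\operatorname{LCB}_\alpha(\phi_u(X)), & u\ge1/2,\\[2pt] u\hat\Delta_k+\operatorname{LCB}_{\eta/u}\big(\phi_u(X)-u(m-X)\big), & u<1/2.\end{cases}$$
Let $\kappa_{i,k}$ be the largest score and $u_{i,k}$ a maximizer. The agents exchange the $\kappa_{i,k}$ and any fixed weights. The attempt ends if some $\kappa_{i,k}<2^{-3h}$. Otherwise they solve (1) over the arms $k\ne\hat a$ with costs $\hat c_{i,k}=\hat\Delta_k/\kappa_{i,k}$. The resulting allocation $x$, together with the quantities above, is the *plan*.

**5. Certification:** At level $\ell=\ell_0,\ell_0+1,\dots$, agent $i$ brings its total number of Step 5 pulls of each $k\ne\hat a$ to $\lceil(1+2\eta)\ell x_{i,k}/\kappa_{i,k}\rceil$. When all have finished, each takes $\ell/\zeta^2$ fresh samples of $\hat a$, and they exchange sums. All spare rounds in this step use $\hat a$.

The level is passed if the pooled fresh mean is within $2\zeta$ of $\hat\mu$ and, for every $k\ne\hat a$,
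$$Q_k(\ell):=\sum_i\sum_X\log\big(1+u_{i,k}(m-X)\big)\ge(1+\eta)\ell ,$$
where $X$ runs over agent $i$'s Step 5 samples of arm $k$. After a pass, everyone pulls $\hat a$ for $\lceil e^\ell\rceil$ rounds. After a failure, the attempt ends.

**Following on general graphs:** In parallel, the agents run one unending relay of their labels. Agent $j$ learns $N_j$ at the first round $2q$ in which it holds fewer than $q$ labels. From then on it issues a *beacon* in every round, consisting of $N_j$, its label, the time, and a recommended arm. The recommendation is $\hat a$ in Step 5 and the arm just pulled otherwise.

Each agent forwards the latest beacon with the lexicographically smallest pair $(N_j,\text{label})$ that it knows. Once this $N_j$ is smaller than the number of labels it holds, the agent leaves Steps 1–5 for good and always pulls the arm in the beacon it forwards. Until then, it pulls an arbitrary arm whenever its instructions are undefined.

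**Key Design Ideas:** The quantity $Q_k$ is the network's evidence that $\mu_k<m$. A pull by agent $i$ adds about $K_{i,k}$ to it and costs $\Delta_k$, which leads to (1). When the best bet $u$ is large, each sample carries evidence of order at least $\Delta_k$, and the agent can estimate it directly. When the bet is small, the only part that is hard to estimate is the linear term $u(m-\mu_k)$. This term depends only on the common mean, so the network supplies it.

### 3.1 Results

**Theorem 1.** *Let $\mathbb G$ be strongly connected and the instance regular. Under* `Dec_Share` *with fixed or proportional weights, for every agent $i$ and every $T\ge1$,*
$$R_i(T)\le(1+C\eta)\,r_i\log T+\frac{C}{\eta^2}(r_i+\rho+M)\Lambda^2,\qquad \Lambda=\log\frac{MN}{\eta\Delta(1-\mu_1)}.$$

**Remark 1.** Lemma 3 gives $\rho\le\sum_{k\ge2}1/(2N\Delta_k)$. For comparison, the coefficient in [1] for strongly connected graphs is $\sum_{k\ge2}16/(3\Delta_k)$, with a remainder that depends on the diameter and the spectral gap.

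For a general graph, let $\mathcal R$ be the set of vectors $r\in\mathbb R^N$ for which some $x\ge0$ satisfies
$$r_i\ge\sum_{k\ge2}x_{i,k}c_{i,k}\ \text{ for all } i,\qquad \sum_{i\in S}x_{i,k}=1\ \text{ for all }k\ge2\text{ and all source components }S.$$

**Theorem 2.** *Let $\mathbb G$ be any directed graph.*

*(a) For any consistent algorithm, even one that knows $\mathbb G$ and sends unlimited messages, and any regular instance, the vector $(\limsup_T R_i(T)/\log T)_i$ belongs to $\mathcal R$ whenever it is finite.*

*(b) Suppose each source component contains a positive weight. Then* `Dec_Share` *is consistent. On a regular instance, Theorem 1 applies within each source component. Every other agent satisfies*
$$\sup_T R_i(T)\le3N+C\eta^{-2}(\rho_S+M)\Lambda^2,$$
*where $\rho_S$ is the value of $\rho$ for some source component $S$ among its ancestors. In particular, for each $r\in\mathcal R$, the fixed weights $w=r$ give $\limsup_T R_i(T)/\log T\le(1+C\eta)r_i$ for all $i$.*

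Thus, on the directed path simulated in [1], the root can come arbitrarily close to its single-agent optimal coefficient while all other agents have bounded regret.

**Corollary 1.** *For a regular instance on a strongly connected graph, proportional weights give every agent a coefficient at most $(1+C\eta)\theta s_i$. No consistent algorithm gives all agents coefficients below $\theta s_i$. The optimal common speedup $1/\theta$ is at least $N$, with equality exactly when $c$ has rank one. For each $N\ge2$, it is unbounded over instances with $N+1$ arms.*

**Corollary 2.** *In a regular instance, replacing every $\nu_{i,k}$ by $\bar\nu_k=\frac1N\sum_j\nu_{j,k}$ cannot decrease $\rho$.*

**Theorem 3.** *Let $\mathbb G$ be strongly connected. With equal weights and $\eta=10^{-3}$,* `Dec_Share` *satisfies, for every instance, every agent, and every $T\ge1$,*
$$R_i(T)\le C\sqrt{\tau T\log(MT)}+CM\log^2(MT).$$
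*Conversely, fix a matrix $\sigma^2\in[0,1/4]^{N\times M}$, an agent $i$, and $T\ge M$. Every algorithm, even a centralized one that knows $\sigma^2$, has $R_i(T)\ge\sqrt{\tau T}/16$ on some instance whose variances are at most $\sigma^2$ entrywise.*

## 4 Conclusion

With independent bounded rewards and a regular instance, each source component must collect $\log T$ units of evidence against each suboptimal arm. Any Pareto-optimal division of this cost can be approached without prior knowledge of the network. The algorithm uses a common start time, real-valued labels, and memory of order at least $MN$. Its constants are large, and we make no claim about its performance at practical horizons. We have not shown that the factor $\eta^{-2}\Lambda^2$ is necessary.

## A Pseudocode

```
Algorithm 1: Dec_Share (agent i)
Input: M, η, weight rule
Initialization: draw a label; start the label relay and the beacon rule
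for h = h0, 2h0, 4h0, ... do
    Discovery      # next h if N is not found
    Search         # next h if several arms survive
    Threshold      # next h if 1 − m or a gap estimate is too small
    Calibration    # next h if a score is too small
    for ℓ = ℓ0, ℓ0 + 1, ... do
        make the assigned pulls, sample the candidate arm, exchange sums
        if the level is failed then go to the next h
        pull the candidate arm ⌈exp(ℓ)⌉ times
    end
end
```

## B Analysis and Proofs

We collect probabilistic tools in B.1 and analyze relays in B.2. Calibration is treated in B.3 and a whole attempt in B.4. Theorems 1 and 3 are proved in B.5, and Theorem 2 in B.6. We condition throughout on the labels, which are almost surely distinct. We often use $M\le2^h$ and $1/\eta\le2^h$.

### B.1 Concentration and Divergence

**Lemma 1.** *Let $\xi_1,\dots,\xi_n$ be independent with mean zero, and let $x>0$. If each takes values in an interval of length one, then $\mathbf P(\sum\xi_t\ge nx)\le e^{-2nx^2}$. If $|\xi_t|\le b$ and $\sum\mathbf E\xi_t^2\le V$, then $\mathbf P(|\sum\xi_t|\ge x)\le2\exp(-x^2/(2V+2bx/3))$.*

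**Proof:** These are the inequalities of Hoeffding and Bernstein [22, Chapter 2]. ∎

**Lemma 2.** *If $Y$ is bounded and $aY\ge-1/2$, then, for $n$ independent samples, with probability at least $1-2e^{-L}$,*
$$\mathbf EY-2a\mathbf EY^2-\frac{2L}{na}\le\operatorname{LCB}_a(Y)\le\mathbf EY .$$

**Proof:** We have $\mathbf E\prod_t(1+aY_t)\le e^{na\mathbf EY}$. Since $(1+y)^{-1}\le1-y+2y^2$ for $y\ge-1/2$, we also have $\mathbf E\prod_t(1+aY_t)^{-1}\le e^{-na\mathbf EY+2na^2\mathbf EY^2}$. Apply Markov's inequality to both products. ∎

**Lemma 3.** *Let $X\sim\nu$ on $[0,1]$ have mean $\mu$ and variance $\sigma^2$, and let $\mu<m<1$. Put $Z=m-X$, $D=m-\mu$, $V=\mathbf EZ^2$, $g(u)=\mathbf E\log(1+uZ)$, and $K=K(\nu,m)$. Then:*

*(a) $K=\max\{g(u):0\le u\le1/(1-m)\}$.*

*(b) $2D^2\le K\le D/(1-m)$, and $K\le K(\nu,m')\le K+(m'-m)/(1-m')$ for $m\le m'<1$.*

*(c) $4V/9\le-g''(u)\le4V$ for $0\le u\le1/2$.*

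*(d) $\sigma^2\le5D(D/K+1)$ and $D/K\le8\sigma^2/D+12$.*

**Proof:** Part (a) is the duality theorem of Honda and Takemura [5].

The first two bounds in (b) follow from Pinsker's inequality and $\log(1+y)\le y$. Monotonicity in $m$ holds by definition. For the last bound, write $u=p/(1-m)$ with $p\in[0,1]$, so that $1+uZ=1-p+p(1-X)/(1-m)$. Replacing $m$ by $m'$ multiplies this expression by at most $(1-m)/(1-m')$.

Part (c) follows from $-g''(u)=\mathbf E[Z^2/(1+uZ)^2]$ and $|Z|\le1$.

For (d), note that $g$ is concave, $g'(0)=D$, and $V=\sigma^2+D^2$. If $V<9D/2$, the first bound is immediate. Otherwise (c) gives $g'(1/2)\le0$, so $K\le\max_u(uD-2Vu^2/9)=9D^2/(8V)$, which again gives the first bound. For the second, take $u=D/(4V+2D)$ in $K\ge uD-2Vu^2$ to obtain $K\ge D^2/(8V+4D)$. ∎

### B.2 Information Relay

**Lemma 4.** *After $2q$ rounds of a relay, agent $i$ holds at least $\min\{q,N_i\}$ records. Hence it holds fewer than $q$ exactly when $N_i<q$, and in that case it holds all $N_i$.*

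**Proof:** We claim that, for each ancestor $j$, by the end of round $t$ agent $i$ has broadcast either the record of $j$ or at least $t-d_{j,i}$ records. This is clear for $j=i$. We proceed by induction on $d_{j,i}$.

Let $l$ precede $i$ on a shortest path from $j$, and suppose $i$ has not broadcast the record of $j$. If $i$ was never idle, the claim holds. Otherwise let $t'\le t$ be its last idle round. Before that round, $i$ had broadcast everything that $l$ broadcast by round $t'-1$. These records do not include that of $j$, so by induction there are at least $t'-d_{j,i}$ of them. Agent $i$ broadcasts $t-t'$ more afterwards, which proves the claim.

Now take $t=2q$. Either $i$ has broadcast at least $q$ records, or it holds the records of all ancestors within distance $q$. There are at least $\min\{q,N_i\}$ such ancestors. ∎

In particular, on a strongly connected graph all agents finish discovery together and stay synchronized.

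### B.3 Calibration

**Lemma 5.** *Consider Step 4 for one agent and one arm, with distribution $\nu$ and mean $\mu$. Suppose $D=m-\mu$ and the gap estimate $\hat\Delta$ satisfy $(1-3\eta)D\le\hat\Delta\le D$. With probability at least $1-2^{2h+1}e^{-L}$, the largest score $\kappa$ and its maximizer $\hat u$ satisfy*
$$(1-147\eta)K(\nu,m)\le\kappa\le f(\hat u)\le K(\nu,m),\qquad\text{where } f(u)=\mathbf E\phi_u(X).$$

**Proof:** We use the notation of Lemma 3. Step 3 guarantees $1-m\ge2^{-h}$ and $\hat\Delta\ge2^{-h-1}$. Hence $|\mathcal U|\le2h/\eta\le2^{2h}$.

For $u\in\mathcal U$, we have $\eta\le1+uZ\le2^h$. Thus $y=\log(1+uZ)$ satisfies $|y|\le h$ and $|\alpha y|\le\eta$. Since $\phi_u=(1-e^{-\alpha y})/\alpha$,
$$y-\alpha y^2\le\phi_u\le y,\qquad|\phi_u|\le e^\eta|y|. \tag{3}$$
For $u<1/2$, the second derivative of $\phi_u$ with respect to $uZ$ lies in $[-5,0]$. Taylor's theorem then gives
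$$-2u\le\phi_u-uZ\le0. \tag{4}$$

By (3) and (4), Lemma 2 applies to every score. Assume that all its conclusions hold, which has the stated probability. Because $\hat\Delta\le D$, the score of each $u$ is at most $f(u)$. Also $f(u)\le g(u)\le K(\nu,m)$. It remains to find one large score.

Let $u^*$ maximize $g$. Lemma 3(c) gives $u^*\ge D/4\ge2^{-h-3}$. So there is $u\in\mathcal U$ with $(1-\eta)u^*\le u\le u^*$. By concavity,
$$g(u)\ge(1-\eta)K(\nu,m),\qquad g'(u)\ge0. \tag{5}$$

We first bound the second moment at this $u$. Let $\psi(y)=y+e^{-y}-1$. Then $\psi(y)\ge y^2/2$ for $y\le0$. For $y\ge0$ we have $\psi(y)\ge y^2/(2+y)$, since $(2+y)\psi(y)-y^2$ vanishes at zero and has derivative $1-(1+y)e^{-y}\ge0$. Therefore
$$\mathbf Ey^2\le2h\,\mathbf E\psi(y)=2h\big(g(u)-ug'(u)\big)\le2h\,g(u).$$
With (3), this gives
$$f(u)\ge(1-2\eta)g(u),\qquad\mathbf E\phi_u^2\le3h\,g(u). \tag{6}$$

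We next compare $g(u)$ with its linear term. Put $b=\min\{u,1/2\}$. Lemma 3(c) gives $0\le g'(b)\le D-4Vb/9$. Since $g$ is nondecreasing on $[0,u]$,
$$g(u)\ge g(b/9)\ge\frac{bD}9-\frac{2Vb^2}{81}\ge\frac{bD}{18}. \tag{7}$$

Let $n\ge Lh/(\eta^2\hat\Delta)$ be the number of samples. If $u\ge1/2$, then $D\le36g(u)$ by (7). By Lemma 2 and (6), the score of $u$ is at least
$$f(u)-6\eta g(u)-2\eta D\ge(1-80\eta)g(u).$$

If $u<1/2$, put $Y=\phi_u-uZ$. By (4) and $f(u)\ge0$, we have $\mathbf EY^2\le2u(uD-f(u))\le2u^2D$. The score is therefore at least
$$f(u)-u(D-\hat\Delta)-4\eta uD-\frac{2Lu}{n\eta}\ \ge\ f(u)-8\eta uD\ \ge\ (1-146\eta)g(u),$$
using (6) and (7). In both cases, (5) completes the proof. ∎

### B.4 A Single Attempt

In this subsection $\mathbb G$ is strongly connected, agent $i$ is fixed, and probabilities are conditional on the history at the start of attempt $h$. The regret of a set of rounds is the sum of the gaps of the arms that $i$ pulls in them.

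Call a plan *sound* if $|\mu_{\hat a}-\hat\mu|\le3\zeta$ and $\mu_k<m$ for all $k\ne\hat a$. A sound plan has
$$\hat a=1,\qquad\Delta>\zeta,\qquad1-\mu_1\ge2^{-h}-7\zeta\ge2^{-h-1}. \tag{8}$$
In particular, sound plans occur only on regular instances.

**Lemma 6.** *The attempt lasts at least $2^h$ rounds, and Steps 1–4 last at most $C2^{11h}$ rounds. There is an event $\mathcal G$, determined by Steps 1–4 and of probability at least $1-2^{-50h}$, on which the following hold.*

*(a) In each search phase, $1\in\mathcal A$ and all gaps in $\mathcal A$ are at most $3\epsilon$. The regret of the phase, excluding exchanges, is at most*
$$Ch\eta^{-2}\Big(\epsilon^{-1}\operatorname{span}(\sigma^2,\mathcal A\setminus\{1\})+M\Big).$$

*(b) All other rounds of Steps 1–4 have total regret at most $C\eta^{-2}Mh^2$.*

*(c) If a plan is produced, it is sound and $|\hat\mu-\mu_1|\le\zeta$. Moreover, for all $j$ and $k\ge2$, with $f_{j,k}(u)=\mathbf E_{X\sim\nu_{j,k}}\phi_u(X)$,*
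$$(1-3\eta)\Delta_k\le\hat\Delta_k\le\Delta_k,\qquad(1-150\eta)K_{j,k}\le\kappa_{j,k}\le f_{j,k}(u_{j,k})\le K_{j,k}.$$

*(d) A plan is produced if the instance is regular and $2^h\ge4\max\{N,1/\Delta,1/(1-\mu_1)\}$.*

**Proof:** Every attempt runs its last discovery scale, its phase $\epsilon=2^{-h}$, or Step 3. Each of these takes at least $2^h$ rounds. If Step 2 is reached, then $N<2^h$. Since $\delta\ge2^{-2h}$ and $v_{j,k}\le1$, Steps 1, 2, and 4 take at most $Ch^22^{5h}$ rounds. Step 3 takes at most $Ch2^{10h}$ rounds. This proves the bounds on length.

We now construct $\mathcal G$. Each probability below is conditional on the earlier data, with the earlier requirements in force.

*Discovery.* Call a scale $q\le N$ *successful* for an agent if arm 1 occurs in at least half of its records and all its pooled means have error at most $\sqrt{ML}/q$. Its new set then contains arm 1 and has gaps at most $4\sqrt{ML}/q$.

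Which agents' records it holds depends only on the graph and the labels. Each pooled mean uses at least $q^2/(2M)$ samples. Let $p_q$ be the largest failure probability over all agents, with $p_{M/2}=0$. Markov's inequality for the number of records that lack arm 1, together with Lemma 1, gives
$$p_q\le2p_{q/2}+2Me^{-L},\qquad\text{so}\qquad p_q\le4qe^{-L}.$$

We require all such scales to be successful for agent $i$. This fails with probability at most $2^{h+3}e^{-L}$. Each scale, and each later exchange in Steps 2–4, then has regret at most $3M+24\sqrt{ML}$. There are at most $3h+2$ of them, so together they cost at most $CMh^2$.

*Search.* The variable $Y=-(X-X')^2/2$ has mean $-\sigma_{j,k}^2$ and second moment at most $\sigma_{j,k}^2/2$. By Lemma 2, we may require
$$\sigma_{j,k}^2+\delta\le v_{j,k}\le2\sigma_{j,k}^2+3\delta, \tag{9}$$
with failure probability $2e^{-L}$ for each agent, arm, and phase.

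The total weight $P$ of the samples in $\hat\mu_k$ is at least $4L/\delta^2$. The summands $(X-\mu_k)/v_{j,k}$ are bounded by $1/\delta$ and have total variance at most $P$. Lemma 1 gives
$$\mathbf P(|\hat\mu_k-\mu_k|>\delta)\le2e^{-3\delta^2P/8}\le2e^{-L}.$$
We require all these errors to be at most $\delta$. Then arm 1 is never removed. An arm removed in phase $\epsilon$ has gap greater than $(1-2\eta)\epsilon$, and a survivor has gap at most $(1+2\eta)\epsilon$. This proves the first sentence of (a).

Put $F=\operatorname{span}(v,\mathcal A\setminus\{1\})$. The pairs take $2|\mathcal A|\lceil L/\delta\rceil$ rounds. By the choice of $k^\circ$, the arms other than $k^\circ$ take at most $4LF/\delta^2+M$ rounds. If $k^\circ=1$, its samples cost nothing. Otherwise they take at most $4LF/\delta^2+1$ rounds, because
$$x_{j,k^\circ}v_{j,k^\circ}=\operatorname{span}(v,\{k^\circ\})\le F.$$
Each round costs at most $3\epsilon$, and (9) gives $F\le2\operatorname{span}(\sigma^2,\mathcal A\setminus\{1\})+3M\delta$. This proves (a).

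*Threshold.* If Step 3 is reached, then $\hat a=1$ and its pulls cost nothing. We require $|\hat\mu-\mu_1|\le\zeta$, which fails with probability at most $2e^{-L}$. Then
$$\Delta_k-2\delta_k-5\zeta\le\hat\Delta_k\le m-\mu_k\le\Delta_k .$$
Since $\Delta_k\ge(1-2\eta)\delta_k/\eta$ and $\delta_k/\eta\ge2^{-h}$, it follows that $\hat\Delta_k\ge(1-3\eta)\Delta_k\ge2^{-h-1}$. Thus any resulting plan is sound. The samples of Step 4 cost at most $CMLh/\eta^2$, which completes (b).

*Calibration.* If Step 4 is reached, we require the conclusion of Lemma 5 for all agents and arms. Here $0\le\mu_1-m\le5\zeta$ and $1-\mu_1\ge2^{-h-1}$. By Lemma 3(b), $K_{j,k}\ge2^{-2h-1}$ and
$$K_{j,k}\ge K(\nu_{j,k},m)\ge K_{j,k}-10\cdot2^{-4h}\ge(1-\eta)K_{j,k}.$$
This proves (c) and shows that every $\kappa_{j,k}\ge2^{-3h}$.

Under the hypothesis of (d), some scale exceeds $N$, all suboptimal arms are removed, and $1-m\ge1-\mu_1\ge2^{-h}$. So a plan is produced. Finally, the failure probabilities sum to at most $2^{5h}e^{-L}\le2^{-50h}$. ∎

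Call a plan produced on $\mathcal G$ *good*.

**Lemma 7.** *Conditionally on Steps 1–4:*

*(a) For an unsound plan, the expected length of Step 5 is at most $C2^{13h}$.*

*(b) For a good plan, Step 5 ever ends with probability at most $2^{-50h}$.*

*(c) For a sound plan, the regret of Step 5 up to round $T$ is at most*
$$(1+2\eta)\lambda_i(\log T+\ell_0)+M,\qquad\lambda_i=\sum_{k\ge2}\frac{\Delta_kx_{i,k}}{\kappa_{i,k}}.$$
*Here $\lambda_i\le\min\{2^{4h},2^{23h}r_i\}$, and $\lambda_i\le(1+C\eta)r_i$ if the plan is good.*

**Proof:** Given the plan, the sample sizes at all levels are deterministic, so we may draw the samples in advance.

(a) If $\mu_k\ge m$ for some $k\ne\hat a$, then $\mathbf Ee^{Q_k(\ell)}\le1$. Otherwise $|\mu_{\hat a}-\hat\mu|>3\zeta$, and by Lemma 1 the mean test is passed with probability at most $e^{-2\ell}$. In either case, level $\ell$ is passed with probability at most $e^{-(1+\eta)\ell}$. Its sampling and exchange take at most $2\ell2^{10h}$ rounds. The expected length is thus at most
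$$2\ell_02^{10h}+\sum_{\ell\ge\ell_0}e^{-(1+\eta)\ell}\big(2e^\ell+2(\ell+1)2^{10h}\big)\le C2^{13h}.$$

(b) By Lemma 6(c), a sample of agent $j$ on arm $k$ satisfies
$$\mathbf E(1+u_{j,k}(m-X))^{-\alpha}=1-\alpha f_{j,k}(u_{j,k})\le e^{-\alpha\kappa_{j,k}}.$$
Since $\sum_jx_{j,k}=1$, independence gives $\mathbf Ee^{-\alpha Q_k(\ell)}\le e^{-\alpha(1+2\eta)\ell}$. So the test of arm $k$ fails with probability at most $e^{-\eta^2\ell/h}$. The mean test fails with probability at most $2e^{-2\ell}$. Summing over arms and $\ell\ge\ell_0$ gives at most $M(1+h/\eta^2)e^{-L}+3e^{-2\ell_0}\le2^{-50h}$.

(c) Only the assigned pulls of arms $k\ge2$ cause regret. A level $\ell>\ell_0$ starts after at least $e^{\ell-1}$ rounds, so every level reached by time $T$ has $\ell\le\log T+\ell_0$. This gives the regret bound. Also $\lambda_i\le M2^{3h}\le2^{4h}$, and
$$\lambda_i\le r_i(\hat c)\max_k\frac{\Delta_k}{\hat\Delta_k}.$$
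For a good plan, apply Lemma 6(c) and (2) with $A=(1-150\eta)^{-1}$.

For any sound plan, (8) and Lemma 3(b) give $c_{j,k}\in[2^{-h-1},2^{5h-1}]$. By (3) and (4), every score is at most $h$, so $\hat c_{j,k}\in[2^{-2h-1},2^{3h}]$. Apply (2) with $A=2^{7h}$ and use $\Delta_k/\hat\Delta_k\le2^{h+1}$. ∎

### B.5 Strongly Connected Graphs

We record two consequences of Lemmas 6 and 7.

First, consider Steps 1–4 outside $\mathcal G$, together with Step 5 of unsound plans. Over all attempts, their expected regret is at most $\sum_hC2^{13h}2^{-50h}\le C$. We call these the *exceptional rounds*.

Second, each good plan runs forever with conditional probability at least $1-\eta/2$. The expected number of good plans is therefore at most $1+\eta$.

**Proof of Theorem 1:** On $\mathcal G$, Lemma 3(d) gives $\sigma_{j,k}^2\le15\epsilon(c_{j,k}+1)$ for $k\in\mathcal A\setminus\{1\}$. Using an allocation that attains $\rho$, we get
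$$\operatorname{span}(\sigma^2,\mathcal A\setminus\{1\})\le15\epsilon(\rho+M).$$
There are at most $h$ phases. So on $\mathcal G$, Steps 1–4 cost at most $C\eta^{-2}(\rho+M)h^2$.

Let $h^*\le C\Lambda$ be the first attempt parameter that satisfies the condition of Lemma 6(d). Let $\pi_h$ be the probability that attempt $h$ starts. For $h>h^*$, Lemmas 6(d) and 7(b), applied to attempt $h/2$, give $\pi_h\le2\cdot2^{-25h}$. Since the parameters double,
$$\sum_h\pi_hh^2\le C\Lambda^2. \tag{10}$$
Thus Steps 1–4 on $\mathcal G$ contribute at most $C\eta^{-2}(\rho+M)\Lambda^2$ in total.

By Lemma 7(c), (10), and the bound on the number of good plans, Step 5 of good plans contributes at most
$$(1+C\eta)r_i\log T+C\eta^{-2}r_i\Lambda^2+2M.$$
Sound plans that are not good contribute at most
$$\sum_h2^{-50h}\Big(2^{23h+1}r_i(\log T+\ell_0)+M\Big)\le\eta r_i\log T+C(r_i+M).$$
Adding the exceptional rounds completes the proof. ∎

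**Proof of Theorem 3:** Attempt $h$ lasts at least $2^h$ rounds, so every attempt that starts by time $T$ has $h\le C\log(MT)$.

On $\mathcal G$, a search phase costs at most $Ch(\tau/\epsilon+M)$, and also at most $3\epsilon$ per round, excluding exchanges. Use the first bound when $\epsilon\ge\sqrt{\tau h/T}$ and the second otherwise. Steps 1–4 then cost at most $C\sqrt{\tau Th}+CMh^2$ up to time $T$. The sum over $h$ is within the claimed bound.

If a good plan reaches Step 5 by time $T$, then $2^{10h}\le T$ and $\Delta\ge2^{-h-1}$. Since $\tau\le M\le2^h$, Lemma 3(d) gives
$$r_i=\rho\le8\tau/\Delta+12M\le16\sqrt\tau\,T^{3/20}+12M.$$
By Lemma 7(c), its Step 5 costs at most $C(\sqrt\tau\,T^{3/20}+M)\log^2T\le C\sqrt{\tau T}+CM\log^2T$. The expected number of good plans is at most two. Other sound plans contribute at most $C(1+\log T)$, because $\lambda_i\le2^{4h}$. Adding the exceptional rounds proves the upper bound.

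For the lower bound, assume $\tau>0$ and put $\epsilon=\frac14\sqrt{\tau/T}$. Let $\mathcal B$ be the set of arms with $\sigma_{j,k}\ge2\epsilon$ for all $j$. Assigning each other arm to an agent of least variance adds at most $4M\epsilon^2\le\tau/4$ to any agent's load. Hence $\operatorname{span}(\sigma^2,\mathcal B)\ge\tau/2$. By the minimax theorem, there is a probability vector $y$ such that $b_k=\min_jy_j\sigma_{j,k}^2$ satisfies $\sum_{k\in\mathcal B}b_k\ge\tau/2$.

Let $\mathbf P_0$ correspond to rewards uniform on $\{1/2-\sigma_{j,k},1/2+\sigma_{j,k}\}$. For $k\in\mathcal B$, set $I_k=\sum_j\mathbf E_0n_{j,k}(T)/\sigma_{j,k}^2$. Then $\sum_{k\in\mathcal B}b_kI_k\le T$, so some $k\in\mathcal B$ has $I_k\le2T/\tau$.

Define $\mathbf P_\pm$ by reweighting the two atoms of this arm, for every agent, so that its mean is $1/2\pm\epsilon$. The variances do not increase. One sample contributes divergence $-\frac12\log(1-\epsilon^2/\sigma_{j,k}^2)\le\epsilon^2/\sigma_{j,k}^2$. The chain rule gives $\mathrm{KL}(\mathbf P_0,\mathbf P_\pm)\le\epsilon^2I_k\le1/8$. By Pinsker's inequality, $\mathbf P_+$ and $\mathbf P_-$ are within total variation $1/2$. The two regrets of agent $i$ therefore sum to
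$$\epsilon\big(T-\mathbf E_+n_{i,k}(T)+\mathbf E_-n_{i,k}(T)\big)\ge\epsilon T/2.$$
One of them is at least $\sqrt{\tau T}/16$. ∎

### B.6 General Directed Graphs

**Proof of Theorem 2:** (a) Fix a source component $S$, an arm $k\ge2$, and $\gamma>0$. By Lemma 3(b), for $m>\mu_1$ close enough to $\mu_1$, there are distributions $\nu'_{j,k}$ with mean at least $m$ and $\mathrm{KL}(\nu_{j,k},\nu'_{j,k})\le K_{j,k}+\gamma$. Mixing each with $\nu_{j,k}$ makes its mean exactly $m$ without increasing the divergence. This defines an instance in which $k$ is the unique best arm.

No message enters $S$. By the chain rule, as in [23, Lemma 15.1], the laws $\mathbf P,\mathbf P'$ of its history satisfy
$$\mathrm{KL}(\mathbf P,\mathbf P')\le\sum_{j\in S}(K_{j,k}+\gamma)\mathbf En_{j,k}(T).$$
Fix $i\in S$ and let $E=\{n_{i,k}(T)>T/2\}$. Consistency gives $\mathbf P(E)+\mathbf P'(E^c)=o(T^{a-1})$ for every $a>0$. By the Bretagnolle–Huber inequality [23, Theorem 14.2], this sum is at least $\frac12e^{-\mathrm{KL}(\mathbf P,\mathbf P')}$. Letting $a$ and $\gamma$ tend to zero yields
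$$\liminf_{T\to\infty}\frac1{\log T}\sum_{j\in S}K_{j,k}\mathbf En_{j,k}(T)\ge1. \tag{11}$$

Let $x_{j,k}(T)$ be agent $j$'s fraction of this sum, and let it be zero outside the source components. Then $R_j(T)/\log T\ge(1-o(1))\sum_kx_{j,k}(T)c_{j,k}$. Any limit point of $x(T)$ proves (a).

(b) Every beacon received in a source component $S$ has first entry $|S|$, and no member of $S$ holds more than $|S|$ labels. So its members never become followers, and they run the algorithm as on a strongly connected graph.

Let $i$ lie outside the source components. Let $j$ minimize $(N_j,\text{label})$ among its ancestors. Any agent outside the source components has an ancestor with strictly fewer ancestors. Hence $j$ lies in a source component $S$, and $N_j<N_i$. By Lemma 4, agent $j$ learns $N_j$ by round $2N_j+2\le2N_i$, and $i$ holds all $N_i$ labels by round $2N_i$.

Every agent on a path from $j$ to $i$ prefers the beacons of $j$ to all others. Thus, in every round $t>3N$, agent $i$ pulls the arm that $j$ recommended in round $t-d_{j,i}$. The recommendations agree with the pulls of $j$ in Steps 1–4 and are optimal throughout Step 5 of a sound plan. The proof of Theorem 1 bounds their expected regret by $C\eta^{-2}(\rho_S+M)\Lambda^2$.

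If $w=r\in\mathcal R$, each source component has a positive weight and has $\theta\le1$. This gives the last assertion.

It remains to check consistency on irregular instances, where no plan is sound. On $\mathcal G$, a search phase has no regret outside its exchanges once $3\epsilon$ is below every positive gap. Lemma 6 therefore bounds the regret of Steps 1–4 by $h^2$ times a constant depending on the instance and $\eta$. Since $h=O(\log T)$ and the exceptional rounds cost at most $C$, both pulls and recommendations have regret $O(\log^2T)$. ∎

## C Additional Comparisons

### C.1 Homogeneous vs. Heterogeneous Settings

**Proof of Corollary 1:** The first two assertions follow from Theorems 1 and 2(a). Put $p_{i,k}=c_{i,k}/s_i$, so that each row of $p$ sums to one. Call $\sum_kx_{i,k}p_{i,k}$ the load of agent $i$. The allocation $x\equiv1/N$ makes all loads $1/N$, so $\theta\le1/N$. If $c$ has rank one, the rows of $p$ coincide. The loads then always sum to one, and $\theta=1/N$.

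Otherwise there are agents $i,j$ and arms $k,l$ with $p_{i,k}<p_{j,k}$ and $p_{i,l}>p_{j,l}$. Choose $b$ with $p_{j,l}/p_{j,k}<b<p_{i,l}/p_{i,k}$. Starting from $x\equiv1/N$, move a small amount $bt$ of arm $k$ from $j$ to $i$, and an amount $t$ of arm $l$ from $i$ to $j$. Both loads strictly decrease. Moving a sufficiently small part of every other agent's shares to $i$ then puts all loads below $1/N$.

For unboundedness, take $M=N+1$, $\mu_1=1/2$, and all gaps equal to $\Delta$. Let agent $i$ have a constant reward on arm $i+1$ and Bernoulli rewards elsewhere. As $\Delta\to0$, the constant arm costs $\Delta/\log(1+2\Delta)\to1/2$, while each suboptimal Bernoulli arm costs $(1+o(1))/(2\Delta)$. Assigning arm $i+1$ to agent $i$ gives $1/\theta\ge(1-o(1))(N-1)/\Delta$. ∎

**Proof of Corollary 2:** By Lemma 3(a), $K(\nu,\mu_1)$ is a maximum of linear functions of $\nu$ and is therefore convex. Taking $x_{i,k}$ proportional to $K_{i,k}$ gives
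$$\rho\le\sum_{k\ge2}\frac{\Delta_k}{\sum_jK_{j,k}}\le\frac1N\sum_{k\ge2}\frac{\Delta_k}{K(\bar\nu_k,\mu_1)}.$$
The right side is the value of $\rho$ for the averaged instance. ∎

By (11), the middle expression is a lower bound on the coefficient of any consistent algorithm whose expected pull counts agree across agents up to $o(\log T)$. In the example above it tends to $N/2$, whereas $\rho\le1/2+o(1)$. Keeping the counts equal, as `Dec_UCB` is designed to do, can therefore lose a factor $N$.

### C.2 Star Graphs

In `Dec_UCB`, agent $i$ is *behind* on arm $k$ if $n_{i,k}(t)\le\max_jn_{j,k}(t-d_{j,i})-M$. It pulls such an arm whenever there is one. Otherwise, on an undirected graph, it maximizes its mean estimate plus $\sqrt{3\log t/(|\mathcal N_i|n_{i,k}(t))}$, where the neighborhood $\mathcal N_i$ includes $i$.

**Proposition 1.** *On a star with $N\ge9$ agents and two arms with constant rewards differing by $\Delta>0$, the bound $R_i(T)\le12\log T/(|\mathcal N_i|\Delta)+O(1)$ of [1, Theorem 2] does not hold for all agents.*

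**Proof:** Suppose it does. With probability tending to one, arm 2 is pulled at most $\sqrt T$ times in total. On this event, for large $T$, there is $t\in[T/2,T)$ such that nobody pulls arm 2 in rounds $t-1,t,t+1$. The diameter is two, so the delayed counts of arm 2 at time $t$ equal the current counts.

An agent with the fewest pulls of arm 2 has the most pulls of arm 1, so it is not behind on arm 1. Since it next pulls arm 1, it is not behind on arm 2 either. The agents' counts thus differ by at most one, and nobody is behind.

Every leaf therefore chooses arm 1 by its index. The mean estimates are exact because the rewards are constant. Hence, for a leaf $j$,
$$\sqrt{\frac{3\log t}{2n_{j,2}(t)}}\le\Delta+o(1).$$
The center's count is within one of this leaf's, so its regret is at least $(3/2-o(1))\log T/\Delta$. This contradicts the claimed coefficient $12/(N\Delta)$. ∎
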